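# Tightening the Score Matching Gap with a Single Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The score matching loss of a diffusion model bounds the Kullback–Leibler (KL) divergence between the data and the generated samples. Dupuis, Farghly, Haddouche, Durmus and Simsekli (2026) showed that, for a one-sided Lipschitz score network, errors at high noise can be discounted by an explicit weight. Their proof combines an entropy flow with logarithmic Sobolev inequalities for the marginals of the sampler. We give a shorter proof of the same bound, with the same constants. A linear feedback steers the sampler onto the true backward process at the final time, and completing a square bounds the Girsanov cost of that feedback. The argument uses no logarithmic Sobolev inequality and no information about the density of the sampler.

## 1. Introduction

A diffusion model (DM) turns Gaussian noise into approximate samples from a distribution $\mu$ by reversing an Ornstein–Uhlenbeck process started at $\mu$. The drift of the reversed process involves the score $s$ of the forward marginals $\mu_t$. The sampler replaces $s$ by a network $s^\theta$, starts from the standard Gaussian $\gamma^d$ in place of $\mu_T$, and outputs a law $\mu^\theta$.

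**The classical bound.** Write $\mathcal E(t):=\int\|s(t,\cdot)-s^\theta(t,\cdot)\|^2\,\mathrm d\mu_t$. Girsanov's theorem gives (Song et al., 2021)

$$
\mathrm{KL}(\mu|\mu^\theta)\le \mathrm{KL}(\mu_T|\gamma^d)+\frac14\int_0^T\mathcal E(t)\,\mathrm dt. \tag{1}
$$

The right-hand side compares whole trajectories, so it charges early errors even when the dynamics later forgets them.

**The weighted bound.** Dupuis et al. (2026) call the resulting loss the *score matching gap*. Their main theorem is announced in their Equation (2) and stated as their Theorem 3.7. It says that, for a one-sided Lipschitz network,

$$
\mathrm{KL}(\mu|\mu^\theta)\le \lambda_T(T)\,\mathrm{KL}(\mu_T|\gamma^d)+\frac12\int_0^T\lambda_T(t)\,\mathcal E(t)\,\mathrm dt, \tag{2}
$$

where $\lambda_T$ is explicit and decreases from $\lambda_T(0)=1$. Their proof, the only one we know, replaces Girsanov's theorem by Fokker–Planck equations and logarithmic Sobolev inequalities (LSI). We ask whether this replacement is needed:

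> *Can the tool that proves (1) also prove (2)?*

Several other works look beyond (1). Schaeffer et al. (2025) also combine entropy flows with LSIs, and Strasman et al. (2026) use the forgetting properties of Markov chains. Giapitzakis et al. (2026) control total variation under a Poincaré inequality for the data. Khelifa et al. (2026) retain only the gradient part of the score error.

**Contributions.** We prove (2) from Girsanov's theorem in all the cases of the original statement (Theorem 3.4). These are a constant one-sided Lipschitz bound $M\in\mathbb R$ and the singular bound $M_t=1+c/t$. The proof has three steps:

1. One coupling estimate gives a family of weighted bounds (Lemma 3.2).
2. The same estimate, over a longer horizon, discounts the initialization term (Proposition 3.3).
3. One member of the family is (2).

The original hypotheses of a $\mathrm C^{1,2}$ sampler density and of finite relative Fisher information are not needed. Table 1 compares the two proofs.

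| Task | Dupuis et al. (2026) | This paper |
|---|---|---|
| Compare the two laws | Entropy flow along two Fokker–Planck equations | Girsanov's theorem |
| Use the Lipschitz bound | Gradient commutation, Bakry–Émery interpolation, an LSI for each marginal, Grönwall's lemma | Complete a square along each path |
| Handle the initial time | Gaussian LSI and an estimate of Bogachev et al. (2016) | Reuse the lemma, with de Bruijn's identity |

*Table 1. Ingredients of the two proofs. Both use lower semicontinuity of KL. The LSI estimates in the middle column follow Malrieu (2001) and Monmarché et al. (2024).*

**Technical ideas and their origin.** Forcing two diffusions to meet and paying through Girsanov's theorem is the *coupling by change of measure* of Arnaudon et al. (2006). A linear feedback with exploding gain, analyzed through a rescaled squared distance, appears in Wang (2011). The work closest to our method is Altschuler and Chewi (2024, Section 4.5 and Appendix C.1). They apply this coupling to processes with different drifts, and bound Langevin discretization errors with a Wasserstein initialization term. Reading a Gaussian relative entropy as the energy of a drift goes back to Föllmer (1985), and Lehec (2013) used it to prove functional inequalities. What we add is a choice of gain, and an extension of the horizon, with which these ideas give exactly (2).

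Complete proofs are in Appendix B.

**Notation.** We write $\mathrm{KL}(\rho|\pi)=\int\log(\mathrm d\rho/\mathrm d\pi)\,\mathrm d\rho$, with value $+\infty$ unless $\rho\ll\pi$. The norm $\|\cdot\|$ is Euclidean, and $\varepsilon_t(x):=\|s(t,x)-s^\theta(t,x)\|$.

## 2. Setup and Technical Background

### 2.1. The Forward and Backward Processes

Fix $T>0$ and a probability measure $\mu$ on $\mathbb R^d$. The forward process solves

$$
\mathrm d\overrightarrow X_t=-\overrightarrow X_t\,\mathrm dt+\sqrt2\,\mathrm d\overrightarrow B_t,\qquad \overrightarrow X_0\sim\mu .
$$

Its law $\mu_t$ has a density $\tilde p_t$ with respect to $\gamma^d$, which is positive and smooth on $(0,\infty)\times\mathbb R^d$. The score is $s(t,x):=2\nabla\log\tilde p_t(x)$. The true backward equation and the sampler are

$$
\mathrm dX_t=\big(-X_t+s(T-t,X_t)\big)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0\sim\mu_T, \tag{3}
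$$

$$
\mathrm dY_t=\big(-Y_t+s^\theta(T-t,Y_t)\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad Y_0\sim\gamma^d. \tag{4}
$$

Like Dupuis et al. (2026), we take $s^\theta$ measurable and locally bounded, and we are given a continuous weak solution of (4) on $[0,T]$. We call the underlying probability $\mathbb P$ and set $\mu^\theta:=\mathrm{Law}_{\mathbb P}(Y_T)$.

Every bound below is trivial if $\mathrm{KL}(\mu_T|\gamma^d)=\infty$, so we assume that this quantity is finite. Then $\mu$ has a finite second moment (Appendix A). It may be singular.

### 2.2. Classical Tools

We use four standard facts. None of them involves the score network.

**(F1) Time reversal** (Föllmer, 1985; Haussmann and Pardoux, 1986). The process $(\overrightarrow X_{T-t})_{t<T}$ is a weak solution of (3). The drift is locally Lipschitz on $[0,T)\times\mathbb R^d$, so solutions are unique up to explosion. Hence every maximal solution of (3) lives on $[0,T)$, satisfies $X_t\sim\mu_{T-t}$, and has an almost sure limit $X_T\sim\mu$.

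**(F2) Girsanov's theorem** (Le Gall, 2016, Chapter 5). Let $v$ be progressively measurable, with $\int_0^T\|v_t\|^2\mathrm dt$ bounded by a constant. Then

$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}:=\tilde p_T(Y_0)\exp\Big(\sqrt2\int_0^T\langle v_t,\mathrm dB_t\rangle-\int_0^T\|v_t\|^2\,\mathrm dt\Big)
$$

defines a probability equivalent to $\mathbb P$. Under $\mathbb Q$, we have $Y_0\sim\mu_T$, and $W_t:=B_t-\sqrt2\int_0^tv_u\,\mathrm du$ is a Brownian motion in the same filtration. Expressing the logarithm of the density in terms of $W$ gives

$$
\mathrm{KL}(\mathbb Q|\mathbb P)=\mathrm{KL}(\mu_T|\gamma^d)+\mathbb E_{\mathbb Q}\int_0^T\|v_t\|^2\,\mathrm dt. \tag{5}
$$

**(F3) Properties of KL** (van Erven and Harremoës, 2014). The divergence does not increase under measurable maps, and it is lower semicontinuous for weak convergence.

**(F4) De Bruijn's identity.** For $S>T$,

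$$
\frac14\int_T^S\mathbb E\|s(t,\overrightarrow X_t)\|^2\,\mathrm dt=\mathrm{KL}(\mu_T|\gamma^d)-\mathrm{KL}(\mu_S|\gamma^d),
$$

and $\mathrm{KL}(\mu_S|\gamma^d)\to0$ as $S\to\infty$. Appendix A recalls a proof that uses no LSI.

## 3. Weighted Bounds by Change of Measure

Our only structural hypothesis is the one in the original theorem.

**Assumption 3.1.** There is a piecewise continuous function $M:(0,T]\to\mathbb R$ such that, for all $t\in(0,T]$ and $x,y\in\mathbb R^d$,

$$
\langle s^\theta(t,x)-s^\theta(t,y),\,x-y\rangle\le M_t\|x-y\|^2 .
$$

### 3.1. Steering the Sampler

The bound (1) is the price of correcting each score error at the moment it occurs. To compare the outputs, it is enough that the two processes agree at time $T$. We therefore let them separate, and pull the sampler back with the drift $2(X_t-Y_t)/a(T-t)$.

Call $a:(0,T]\to(0,\infty)$ *admissible* if it is continuous and piecewise $\mathrm C^1$, if $a(0^+)=0$, and if, away from finitely many points,

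$$
q(t):=2+2(1-M_t)\,a(t)-a'(t)>0. \tag{6}
$$

**Lemma 3.2.** *Under Assumption 3.1, every admissible $a$ satisfies*

$$
\mathrm{KL}(\mu|\mu^\theta)\le \mathrm{KL}(\mu_T|\gamma^d)+\int_0^T\frac{\mathcal E(t)}{2q(t)}\,\mathrm dt .
$$

Immediate correction corresponds to the limiting case $a\equiv0$, $q\equiv2$, which is (1).

### 3.2. Recovering the Explicit Weights

Starting from $\gamma^d$ at noise level $T$ is the same as starting from $\gamma^d$ at a higher level and using the zero network until level $T$. The initialization error is therefore a score error on $(T,\infty)$, and Lemma 3.2 discounts it as well.

**Proposition 3.3.** *Under Assumption 3.1, every admissible $a$ satisfies*

$$
\mathrm{KL}(\mu|\mu^\theta)\le \frac{\mathrm{KL}(\mu_T|\gamma^d)}{1+a(T)}+\int_0^T\frac{\mathcal E(t)}{2q(t)}\,\mathrm dt .
$$

Since (6) is linear in $a$, an integrating factor finds the function that produces (2).

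**Theorem 3.4** (Dupuis et al., 2026, Theorems 3.7 and B.6). *Let Assumption 3.1 hold with $M$ continuous and bounded below on $(0,T]$. Define*

$$
m(t):=\exp\Big(2\int_t^T(1-M_u)\,\mathrm du\Big),\qquad \tau(t):=1+2\int_t^Tm(u)\,\mathrm du,\qquad \lambda_T(t):=\sqrt{\frac{\tau(t)}{\tau(0)}} .
$$

*Then*

$$
\mathrm{KL}(\mu|\mu^\theta)\le \lambda_T(T)\,\mathrm{KL}(\mu_T|\gamma^d)+\frac12\int_0^T\lambda_T(t)\,\mathcal E(t)\,\mathrm dt .
$$

*In particular, this bound holds with*

$$
\lambda_T(t)^2=\begin{cases}
\dfrac{M-e^{-2(M-1)(T-t)}}{M-e^{-2(M-1)T}} & \text{if } M_t\equiv M>1,\\[2.5ex]
\dfrac{1+2(T-t)}{1+2T} & \text{if } M_t\equiv 1,\\[2.5ex]
\dfrac{e^{2(1-M)(T-t)}-M}{e^{2(1-M)T}-M} & \text{if } M_t\equiv M<1,\\[2.5ex]
1-\dfrac{2t^{2c+1}}{(2c+1)T^{2c}+2T^{2c+1}} & \text{if } M_t=1+c/t,\ c>0.
\end{cases}
$$

*In the third case, $\lambda_T(t)\le\exp\big(-\frac{1-M}{2-M}\,t\big)$.*

**Remark 3.5** (An equality case). Take $\mu=\mathrm N(z,\mathrm I_d)$, so that $s(t,x)=2e^{-t}z$, and take $s^\theta(t,x)=(2e^{-t}-e^{-T})z$. Then $M\equiv0$, $\lambda_T(t)=e^{-t}$ and $\mu^\theta=\mathrm N((1-e^{-T})z,\mathrm I_d)$. Both sides of (2) equal $e^{-2T}\|z\|^2/2$, so the coupling loses nothing in this example.

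## 4. Conclusion

The bounds (1) and (2) follow from the same change of measure. The first corrects the sampler immediately, while the second spreads each correction over the remaining time. The one-sided Lipschitz condition limits how fast an uncorrected error can grow, and this determines the weight.

**Limitations & future work.** Dupuis et al. (2026) also give bounds under an abstract LSI hypothesis, under dissipativity, and in reverse KL and Wasserstein distance. We neither use nor reprove those statements. A feedback whose gain depends on the position might reach the dissipative case.

## Impact Statement

This paper simplifies the proof of a known inequality, and we foresee no direct societal consequences.

---

# Appendix

Appendix A recalls the proof of the textbook fact (F4). Appendix B proves the three statements of Section 3.

## A. Background on de Bruijn's Identity

Apply the inequality $\int f\,\mathrm d\mu_T\le\mathrm{KL}(\mu_T|\gamma^d)+\log\int e^f\mathrm d\gamma^d$ to $f(x)=\|x\|^2/4$. It shows that $\mu_T$ has a finite second moment. So does $\mu$, because $\overrightarrow X_t=e^{-t}\overrightarrow X_0+\sqrt{1-e^{-2t}}\,G_t$ with $G_t\sim\gamma^d$ independent of $\overrightarrow X_0$. By convexity of KL,

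$$
\mathrm{KL}(\mu_S|\gamma^d)\le\frac{e^{-2S}}2\,\mathbb E\|\overrightarrow X_0\|^2-\frac d2\Big(e^{-2S}+\log(1-e^{-2S})\Big)\xrightarrow[S\to\infty]{}0 .
$$

The function $h_t:=\log\tilde p_t$ satisfies $\partial_th=\Delta h-\langle x,\nabla h\rangle+\|\nabla h\|^2$. If $X$ solves (3) with horizon $S$, Itô's formula therefore gives

$$
\mathrm d\,h_{S-t}(X_t)=\|\nabla h_{S-t}(X_t)\|^2\,\mathrm dt+\sqrt2\,\langle\nabla h_{S-t}(X_t),\mathrm dW_t\rangle .
$$

Differentiating the Gaussian convolution gives $\nabla h_t(\overrightarrow X_t)=\overrightarrow X_t-(1-e^{-2t})^{-1/2}\,\mathbb E[G_t|\overrightarrow X_t]$, which is bounded in $\mathrm L^2$ for $t\in[T,S]$. The stochastic integral over $[0,S-T]$ thus has mean zero. Taking expectations and using $s=2\nabla h$ proves (F4).

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.2

We may assume that $I:=\int_0^T\mathcal E(t)/(2q(t))\,\mathrm dt$ is finite.

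**The coupling.** Fix an energy budget $n\ge1$. On the space carrying $(Y,B)$, let $X$ be the maximal solution, with lifetime $\zeta\le T$, of

$$
\mathrm dX_t=\big(-X_t+s(T-t,X_t)-2v_t\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0=Y_0,\qquad v_t:=\mathbf 1_{t<\sigma}\,\frac{X_t-Y_t}{a(T-t)} .
$$

Here $\sigma$ is the first time at which $\int_0^t\|v_u\|^2\mathrm du$ reaches $n$, and $\sigma:=\zeta$ if there is no such time. Both before and after $\sigma$, this is pathwise an ordinary differential equation for $X-\sqrt2B$, with a right-hand side that is continuous and locally Lipschitz in the unknown. So $X$ is well defined and adapted, and $\int_0^T\|v_t\|^2\mathrm dt\le n$.

Let $\mathbb Q_n$ and $W$ be given by (F2). Since $\sqrt2\,\mathrm dB_t-2v_t\,\mathrm dt=\sqrt2\,\mathrm dW_t$, the process $X$ solves (3) under $\mathbb Q_n$. By (F1), under $\mathbb Q_n$ we have $\zeta=T$ and $X_t\sim\mu_{T-t}$ for all $t\in[0,T]$. In particular,

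$$
J:=\int_0^T\frac{\varepsilon_{T-t}(X_t)^2}{2q(T-t)}\,\mathrm dt\qquad\text{satisfies}\qquad\mathbb E_{\mathbb Q_n}[J]=I .
$$

**Completing the square.** The noise cancels in $D:=X-Y$, so $D$ is locally absolutely continuous on $[0,T)$. In the next two displays, $a,a',q,M,s,s^\theta,\varepsilon$ are evaluated at time $T-t$. For almost every $t<\sigma$, we have $D_t=a\,v_t$ and

$$
\dot D_t=-D_t+\big[s^\theta(X_t)-s^\theta(Y_t)\big]+\big[s(X_t)-s^\theta(X_t)\big]-2v_t .
$$

Assumption 3.1 and the definition (6) of $q$ give

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\frac{\|D_t\|^2}{2a}+\|v_t\|^2
&=\langle v_t,\dot D_t\rangle+\Big(\frac{a'}2+1\Big)\|v_t\|^2\\
&\le\varepsilon(X_t)\|v_t\|+\Big((M-1)a+\frac{a'}2-1\Big)\|v_t\|^2\\
&=\varepsilon(X_t)\|v_t\|-\frac q2\|v_t\|^2\;\le\;\frac{\varepsilon(X_t)^2}{2q}.
\end{aligned}
$$

Since $D_0=0$, integration yields

$$
\frac{\|X_t-Y_t\|^2}{2a(T-t)}+\int_0^t\|v_u\|^2\,\mathrm du\le J\qquad\text{for all }t<\sigma. \tag{7}
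$$

**Conclusion.** As $v$ vanishes after $\sigma$, (7) gives $\int_0^T\|v_t\|^2\mathrm dt\le J$. Let $\nu_n:=\mathrm{Law}_{\mathbb Q_n}(Y_T)$. By (F3) and (5),

$$
\mathrm{KL}(\nu_n|\mu^\theta)\le\mathrm{KL}(\mathbb Q_n|\mathbb P)\le\mathrm{KL}(\mu_T|\gamma^d)+I .
$$

On $\{J<n\}$ the budget is never exhausted, so $\sigma=T$. Letting $t\to T$ in (7) and using $a(0^+)=0$ shows that $Y_T=X_T$ on this event. Markov's inequality gives $\mathbb Q_n(Y_T\ne X_T)\le I/n$. Since $X_T\sim\mu$ under $\mathbb Q_n$, we get $\nu_n\to\mu$ in total variation. Lower semicontinuity finishes the proof. ∎

### B.2. Proof of Proposition 3.3

Let $S>T$. For $t\in(T,S]$, set $s^\theta(t,\cdot):=0$, $M_t:=0$ and $a(t):=a(T)$. On this interval,

$$
q(t)=2\big(1+a(T)\big),\qquad \mathcal E(t)=\mathbb E\|s(t,\overrightarrow X_t)\|^2 .
$$

Thus Assumption 3.1 holds and $a$ is admissible on $(0,S]$.

Run a stationary Ornstein–Uhlenbeck process for time $S-T$, then run the original sampler from its endpoint, which has law $\gamma^d$. The resulting process solves (4) with horizon $S$, and its output law is still $\mu^\theta$. Lemma 3.2 with horizon $S$, together with (F4), gives

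$$
\mathrm{KL}(\mu|\mu^\theta)\le\mathrm{KL}(\mu_S|\gamma^d)+\frac{\mathrm{KL}(\mu_T|\gamma^d)-\mathrm{KL}(\mu_S|\gamma^d)}{1+a(T)}+\int_0^T\frac{\mathcal E(t)}{2q(t)}\,\mathrm dt .
$$

Let $S\to\infty$. ∎

### B.3. Proof of Theorem 3.4

Since $M$ is bounded below, there is a constant $C$ such that $m(u)\le C\,m(t)$ for $0<u\le t\le T$. In particular, $\tau(0)<\infty$. Choose

$$
a:=\frac{\sqrt{\tau(0)\,\tau}-\tau}{m}.
$$

As $\tau$ is strictly decreasing, $0<a(t)\le(\tau(0)-\tau(t))/m(t)\le2Ct$ on $(0,T]$. From $m'=-2(1-M)m$, $\tau'=-2m$ and $m(T)=\tau(T)=1$, we obtain

$$
q=2-\frac{(ma)'}{m}=\sqrt{\frac{\tau(0)}{\tau}}=\frac1{\lambda_T},\qquad 1+a(T)=\sqrt{\tau(0)}=\frac1{\lambda_T(T)} .
$$

So $a$ is admissible, and Proposition 3.3 is the claimed inequality.

It remains to evaluate $\tau$ in the listed cases.

- If $M_t\equiv M\neq1$, then $m(t)=e^{2(1-M)(T-t)}$ and $\tau(t)=\dfrac{m(t)-M}{1-M}$.
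- If $M_t\equiv1$, then $m\equiv1$ and $\tau(t)=1+2(T-t)$.
- If $M_t=1+c/t$, then $m(t)=(t/T)^{2c}$ and $\tau(t)=1+\dfrac{2(T^{2c+1}-t^{2c+1})}{(2c+1)T^{2c}}$.

Dividing by $\tau(0)$ gives the four formulas. Finally, for constant $M<1$ we have $m\ge1$, so $\tau=1+\frac{m-1}{1-M}\le\frac{2-M}{1-M}\,m$. Hence $(\log\lambda_T)'=-m/\tau\le-\frac{1-M}{2-M}$, and integrating from $\lambda_T(0)=1$ gives the exponential bound. ∎
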